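# An Optimal Cheeger Guarantee for Graph Clustering with Exact Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair spectral clustering (Kleindessner et al., 2019) seeks a clustering with a small cut in which each cluster has the demographic composition of the whole data set. On a general graph it guarantees neither property. We give an algorithm that guarantees both on every graph. For any fixed numbers $k$ of clusters and $h$ of groups it runs in polynomial time, and whenever an exactly fair clustering exists it returns one with normalized cut $O(\sqrt{k\ln(1/\rho)\,\mathrm{OPT}})$. Here $\rho$ is the relative volume of the smallest cluster of an optimal fair clustering. An analogous bound holds for RatioCut. There is no additive error, and the hidden constant is absolute, so the bound does not depend on the number of groups. Under the Small-Set Expansion Hypothesis the bound is optimal, even if fairness may be violated by a factor of two.

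## 1. Introduction

Chierichetti et al. (2017) call a clustering fair if the demographic groups appear in each cluster in their overall proportions. Kleindessner et al. (2019) brought this notion to graphs by adding linear constraints to spectral clustering (SC). Their aim was to find a clustering that is both good and fair whenever the graph has one, and they proved that their method does so in a stochastic block model. They also pointed out that in general nothing is guaranteed about the cut or the fairness of its output, and they asked what it costs to satisfy the constraints exactly.

Without fairness, the basic worst-case guarantee for spectral methods is Cheeger's inequality: if some cut has conductance $\varphi$, one can efficiently find a cut of conductance $O(\sqrt\varphi)$. In this paper we determine how much of this guarantee survives exact fairness constraints. Our contributions are the following.

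- We give a polynomial-time algorithm that competes with every clustering of every weighted graph. It reproduces the number of members of each group in each cluster *exactly*, and it meets a Cheeger-type bound that is independent of the size of the graph and of the number of groups. To our knowledge, the best earlier guarantee of this generality is the factor $O(\log n)$ that follows from the trees of Räcke (2008).

- We prove a matching hardness result. For two clusters, the computational price of fairness is a factor $\Theta(\sqrt{\ln(1/\rho)})$ in Cheeger's bound. Exact fairness costs no more than approximate fairness, and any fixed number of groups costs no more than two.

- The result is new even without demographic groups. It removes the additive error from the bisection bounds of Raghavendra & Tan (2012), and the size violation from the small-set expansion bound of Raghavendra et al. (2010).

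**Notation** We write $[n]=\{1,\dots,n\}$. For $z\in[0,1]$, let $v(z)=z(1-z)$ and $H(z)=-z\ln z-(1-z)\ln(1-z)$. The Kullback–Leibler divergence between Bernoulli distributions is $\mathrm{kl}(z'\|z)$. The symbol $\mathrm{const}$ denotes a positive absolute constant whose value may differ between occurrences.

## 2. Spectral Clustering and Cheeger's Inequality

Let $G$ be an undirected graph on $V=[n]$ with edge weights $W_{ij}\ge0$ and degrees $d_i=\sum_jW_{ij}$. Loops are allowed. For $S\subseteq V$, let $\mathrm{Cut}(S)=\sum_{i\in S,j\notin S}W_{ij}$.

To treat both standard objectives together, we fix positive vertex weights $\omega_i\ge d_i$ and write $\omega(S)=\sum_{i\in S}\omega_i$ and $\Omega=\mathrm{diag}(\omega)$. A clustering $C$ is a partition of $V$ into $k\ge2$ nonempty sets $C_1,\dots,C_k$. We define
$$
\Phi(C)=\sum_{l=1}^k\frac{\mathrm{Cut}(C_l)}{\omega(C_l)}\in[0,k],\qquad \rho(C)=\min_{l\in[k]}\frac{\omega(C_l)}{\omega(V)}. \tag{1}
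$$
For $\omega_i=d_i$, the objective $\Phi$ is NCut. For $\omega_i=d_{\max}$, it is $\mathrm{RatioCut}/d_{\max}$.

Let $k=2$ and let $L$ be the graph Laplacian. By Cheeger's inequality (Alon & Milman, 1985; Alon, 1986), the best threshold cut $C$ of the second eigenvector of $Lx=\lambda\Omega x$ satisfies
$$
\Phi(C)\le\sqrt{8\,\Phi(C^*)}\quad\text{for every clustering } C^*. \tag{2}
$$

## 3. Adding Exact Fairness Constraints

Let $V$ be partitioned into groups $V_1,\dots,V_h$. The *table* of a clustering is the matrix $N$ with entries $N_{ls}=|C_l\cap V_s|$. The clustering is *exactly fair* if $N_{ls}/|C_l|=|V_s|/n$ for all $l$ and $s$. The *balance* of $C_l$ is $\min_{s\ne s'}N_{ls}/N_{ls'}$. Appendix D shows that fair SC can return a cluster of balance zero although an exactly fair clustering cuts only one edge.

Fairness depends only on the table, and there are at most $(n+1)^{kh}$ tables. We may therefore fix a table $N$, numbers $0<m_1\le\dots\le m_k$ with $\sum_lm_l\le\omega(V)$, and a budget $\varphi\in(0,4k]$. We call $C$ *compatible* if it has table $N$, satisfies $m_l\le\omega(C_l)\le2m_l$ for all $l$, and has $\sum_l\mathrm{Cut}(C_l)/m_l\le\varphi$. Put
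$$\Lambda=\ln(\omega(V)/m_1)\ge\ln2 .$$

**The relaxation** For each $l\in[k]$ we use a vector $x^l\in\mathbb R^n$ and a symmetric matrix $X^l$. They stand for the indicator vector of $C_l$ and its outer product with itself. We omit the superscript when $l$ is fixed. Let $\Sigma=X-xx^T$ and $D_{ij}=x_i+x_j-2X_{ij}$. For every $l$ we require
$$
\Sigma\succeq0,\qquad X_{ii}=x_i,\qquad \max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}. \tag{3}
$$
In addition, we require
$$
\sum_lx^l_i=1,\qquad \sum_{i\in V_s}x^l_i=N_{ls},\qquad m_l\le\sum_i\omega_ix^l_i\le2m_l,\qquad \sum_l\frac1{m_l}\sum_{i<j}W_{ij}D^l_{ij}\le\varphi. \tag{4}
$$
These constraints define a compact convex set $\mathcal P$ that contains all compatible clusterings. Let $\sigma_i^2=\Sigma_{ii}=v(x_i)$, and choose unit vectors $u_i\in\mathbb R^n$ with $\Sigma_{ij}=\sigma_i\sigma_j\langle u_i,u_j\rangle$.

**Lemma 1 (Edge lengths).** *We have $|x_i-x_j|\le D_{ij}$ and $(\sigma_i^2+\sigma_j^2)\|u_i-u_j\|^2\le8D_{ij}$.*

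*Proof.* The first claim follows from (3). For the second, let $\sigma_i\ge\sigma_j$. Then
$$\sigma_i\|u_i-u_j\|\le\|\sigma_iu_i-\sigma_ju_j\|+(\sigma_i-\sigma_j)\le2\|\sigma_iu_i-\sigma_ju_j\|,$$
and $\|\sigma_iu_i-\sigma_ju_j\|^2=D_{ij}-(x_i-x_j)^2$. ∎

**Finding a diffuse solution** A point of $\mathcal P$ may meet the table only by assigning a large, tightly connected set fractionally. Such a point cannot be rounded, so we look for one without heavy correlated sets. Given an accuracy $\varepsilon\in(0,1]$, let $\delta$ be the largest power of two that is at most $\varepsilon/(16k^2)$, and set
$$
\kappa=k(h+1),\qquad\gamma=\frac1{2\sqrt\kappa},\qquad\eta=\frac{\gamma^4}{16},\qquad t=\frac{16\kappa}\delta,\qquad\tau=\frac{\delta m_1}{4\,\omega(V)}. \tag{5}
$$
For a given $l$, call $i$ *live* if $\sigma_i^2\ge\tau$. A point of $\mathcal P$ is *diffuse* if, for every $l$, every live $j$ and both signs, the set
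$$A=\{i\text{ live}:\pm\langle u_i,u_j\rangle\ge\gamma\}$$
has $\omega(A)<m_l/t$.

Suppose that a pair $(l,A)$ violates this condition. Let $\pi=\Omega\mathbf 1_A/\omega(A)$. For any point of $\mathcal P$ we write $p=\pi^Tx^l$ and $\mathrm{Var}=\pi^T\Sigma^l\pi$. Algorithm 1 branches on these two statistics. It is guided by the concave potential
$$
\Pi=\sum_{l=1}^k\Big[\frac t{m_l}\sum_i\omega_iH(x^l_i)+\ln\det M^l\Big],\qquad M^l=I_n+\frac t{m_l}\Omega^{1/2}\Sigma^l\Omega^{1/2}. \tag{6}
$$

> **Algorithm 1** Search for a diffuse solution
>
> Initially $\mathcal P$ is the only pending set. While a nonempty pending set $\mathcal K$ exists:
> - compute a maximizer of $\Pi$ over $\mathcal K$, and return it if it is diffuse
> - otherwise take a violating pair $(l,A)$, let $p$ be its statistic at the maximizer, and put $p_-=\max\{0,p-\eta\}$ and $p_+=\min\{1,p+\eta\}$
> - replace $\mathcal K$ by its three subsets of points whose statistics $p',\mathrm{Var}'$ satisfy, respectively,
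> $$p'\le p-\eta,\qquad p'\ge p+\eta,\qquad \mathrm{Var}'\le(p'-p_-)(p_+-p'). \tag{7}$$

All three conditions are linear in $(x,X)$, because the terms $p'^2$ cancel in the last one. A clustering has $\mathrm{Var}'=0$ and $p'\in[0,1]$, so it satisfies at least one of them.

**Rounding inside the nullspace** We describe a fractional clustering $y$ by vectors $b^1,\dots,b^k\in[0,1]^n$ with $b^k=\mathbf 1_n$:
$$
y^l_i=r^l_ib^l_i,\qquad r^l_i=\prod_{l'<l}(1-b^{l'}_i). \tag{8}
$$
Then $\sum_ly^l_i=1$. Let $\bar r^l_i=\sum_{l'\ge l}x^{l'}_i$ and $q^l_i=x^l_i/\bar r^l_i$, where $0/0=1$. The choice $b=q$ gives $r=\bar r$ and $y=x$.

If only $b^l$ varies, the $\kappa$ numbers $\sum_{i\in V_s}y^{l'}_i$ and $\sum_i\omega_iy^{l'}_i$, for $l'\in[k]$ and $s\in[h]$, are affine functions of $b^l$. Let $F\in\mathbb R^{n\times\kappa}$ have their gradients as columns. Like fair SC, Algorithm 2 enforces linear constraints by passing to a nullspace. Unlike fair SC, it does so at every step of the rounding.

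> **Algorithm 2** Rounding with exact constraints
>
> **Input:** a diffuse point of $\mathcal P$
> - set $b=q$
> - for *phase* $l=1,\dots,k$ and *stage* $g=0,\dots,\log_2(1/\delta)$, repeat the following step $4nT_g$ times, where $T_g=50\lceil\Lambda+g\rceil$:
>   - let $U$ have the rows $u^l_i$, and let $P$ be the orthogonal projection onto the nullspace of $F^T\mathrm{diag}(v(b^l))\,U$
>   - draw a vector $\xi$ uniformly from the $2n$ signed standard basis vectors, and put $a=\frac12UP\xi$
>   - set $b^l_i\leftarrow b^l_i+a_i\,v(b^l_i)$ for all $i$
> - return a partition $C$ with table $N$ that minimizes
> $$\mathrm{Err}(C)=\sum_l\frac1{m_l}\sum_i\omega_i\,\big|\mathbb 1[i\in C_l]-y^l_i\big|.$$

Since $|a_i|\le1/2$, the walk stays in $[0,1]^n$. By the choice of $P$, no step changes any of the $\kappa$ numbers. The last line is a minimum-cost flow problem.

> **Algorithm 3** Clustering with exact fairness constraints
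>
> For all tables $N$ and all $m_1\le\dots\le m_k$ in $\{2^g\omega_i:i\in[n],\ g=0,\dots,\lfloor\log_2n\rfloor\}$ with $\sum_lm_l\le\omega(V)$:
> - run the dynamic program on Räcke's trees (Lemma 9)
> - if $\Lambda<\ln n$, set $\varepsilon=\Lambda/\ln n$; for each power of two $\varphi\in[n^{-2},4k]$, run Algorithm 1 and, if it returns a point, run Algorithm 2 on that point $n$ times
>
> **Output:** the list of all clusterings found

**Computational complexity** Algorithm 3 takes time $n^{\mathrm{poly}(k,h)}$, up to a factor polynomial in the input length (Appendix B). The exponent is unlikely to be independent of $h$: deciding whether a given table can be realized with cut zero is W[1]-hard in the parameter $h$ (Inamdar et al., 2023).

## 4. Analysis on Arbitrary Graphs

**Theorem 1 (Cheeger guarantee under exact constraints).** *There is an absolute constant $K$ with the following property. For every weighted graph, every partition into groups and every clustering $C^*$, with probability at least $1-2^{-n}$ the list returned by Algorithm 3 contains a clustering $C$ such that, up to the numbering of the clusters,*

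- *$|C_l\cap V_s|=|C^*_l\cap V_s|$ for all $l\in[k]$ and $s\in[h]$,*
- *$\omega(C^*_l)/4\le\omega(C_l)\le3\,\omega(C^*_l)$ for all $l\in[k]$, and*

$$
\Phi(C)\le K\sqrt{k\cdot\ln\frac1{\rho(C^*)}\cdot\Phi(C^*)}. \tag{9}
$$
*In particular, if $C^*$ is an optimal exactly fair clustering, then the best exactly fair clustering on the list satisfies (9).*

Compared with (2), the bound (9) has an extra logarithm. The next theorem shows that fairness forces it. We assume the Small-Set Expansion Hypothesis (SSEH) of Raghavendra & Steurer (2010).

**Theorem 2 (The guarantee is optimal).** *Assume SSEH. There is an absolute constant $c>0$ such that, for every sufficiently large integer $q$ and all sufficiently small $\varepsilon>0$, it is NP-hard to distinguish the following cases. This holds for $k=h=2$, groups of equal size, and $\omega_i=d_i=1$ for all $i$.*

- *Some exactly fair clustering $C^*$ has $\rho(C^*)=1/q$ and $\Phi(C^*)\le3\varepsilon$.*
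- *Every clustering $C$ whose clusters have balance at least $1/2$ has $\Phi(C)\ge c\sqrt{\varepsilon\ln q}$.*

Some remarks are in order.

1. For $\omega_i=d_i$, inequality (9) is the NCut bound of the abstract. For $\omega_i=d_{\max}$ it reads
$$\mathrm{RatioCut}(C)\le K\sqrt{k\,d_{\max}\,\ln\!\big(n/\min_l|C_l^*|\big)\,\mathrm{RatioCut}(C^*)}.$$

2. Theorem 1 makes no assumption on the degrees, the group sizes or the cluster sizes. It applies to every fairness notion that depends only on the table, such as a lower bound on the balance or quotas for the groups. A fixed number of overlapping groups is handled by passing to the cells of their Venn diagram.

3. Let $k=2$, let the edge weights sum to one, and take $\omega_i=d_i+1/n$. If $C_1^*$ is the lighter cluster, then $\Phi(C^*)\le2\,\mathrm{Cut}(C_1^*)/\omega(C_1^*)$. With $\rho=\rho(C^*)$, we get
$$\mathrm{Cut}(C_1)\le3\,\omega(C_1^*)\Phi(C)\le6K\sqrt{\rho\ln(1/\rho)\,\omega(V)\,\mathrm{Cut}(C_1^*)}=O\Big(\sqrt{\mathrm{Cut}(C_1^*)}\Big).$$
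So if a bisection cuts weight $\varepsilon$, we find an exact bisection that cuts weight $O(\sqrt\varepsilon)$, in a polynomial time that does not depend on $\varepsilon$.

4. Two groups give the corresponding result for Max-Bisection. If a bisection cuts weight $1-\varepsilon$, the algorithm of Goemans & Williamson (1995) finds a cut $(V_1,V_2)$ that misses weight $O(\sqrt\varepsilon)$. Delete the missed edges. A remaining edge is missed by a set $S$ exactly when it is cut by $S\triangle V_1$, and the table of $S\triangle V_1$ determines $|S|$. Hence either $(V_1,V_2)$ is already a bisection, or Remark 3 yields a bisection that cuts weight $1-O(\sqrt\varepsilon)$.

Theorem 1 is proved in Appendix A and Theorem 2 in Appendix C. The proof of Theorem 1 has two main steps. The first shows that Algorithm 1 stops after $\exp(\mathrm{poly}(k,h)\,\Lambda/\varepsilon)$ splits. The second shows that Algorithm 2 rounds a diffuse point at cost $O(\sqrt{k\Lambda\varphi})+\varepsilon$. It is essential that the exponent is *linear* in $\Lambda/\varepsilon$. This lets us take $\varepsilon=\Lambda/\ln n$, and whenever that additive error exceeds (9), an $O(\log n)$-approximation already meets (9).

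## 5. Related Work

**Graph partitioning with size constraints** The closest earlier result is due to Raghavendra & Tan (2012). If a bisection cuts an $\varepsilon$ fraction of the edges, they find one that cuts an $O(\sqrt\varepsilon)+\delta$ fraction in time $n^{\mathrm{poly}(1/\delta)}$. Their method has been extended to Max-Cut with several cardinality constraints (Abbasi-Zadeh et al., 2020; Makarychev et al., 2025). It gives a Cheeger-type bound in polynomial time when $\varepsilon$ is a constant, whereas Theorem 1 is uniform in the cut value and the cluster sizes. For Max-Bisection, Guruswami et al. (2011) achieve $1-O(\varepsilon^{1/3}\log(1/\varepsilon))$ in polynomial time. Raghavendra et al. (2010) and Louis & Makarychev (2014) prove bounds of the shape (9) for small sets and for $k$-partitions. They have no group constraints, and they relax the set size or the number of parts.

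Several of our tools have precedents. Using entropy to remove correlations goes back to Barak et al. (2011) and Raghavendra & Tan (2012), with faster solvers by Guruswami & Sinop (2012). A log-determinant measures the cost of decorrelating a true distribution in Eldan (2020). Our search uses the basic relaxation rather than a hierarchy, and it assigns unequal shares of the running time to the branches. Random walks in the nullspace of constraints come from discrepancy theory (Bansal, 2010; Lovett & Meka, 2012), and Abbasi-Zadeh et al. (2020) round cut relaxations by slowed-down Brownian motion. The function $\Psi$ in Lemma 6 is modeled on the functional of Bobkov (1997).

**Fairness** Later work on fair SC includes faster eigensolvers (Wang et al., 2023), consistency under individual representation constraints in planted models (Gupta & Dukkipati, 2022), and a heuristic for NCut with a prescribed level of fairness (Li et al., 2023). Dinitz et al. (2022) and Yi et al. (2022) obtain logarithmic approximations for cut problems with demographic constraints by dynamic programming on Räcke's trees. Lemma 9 is that known argument, adapted to our objective. Inamdar et al. (2023) study fair bisection parameterized by the number of cut edges.

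## 6. Discussion

We have shown that exact proportional representation is compatible with a Cheeger-type guarantee on every graph, and that under SSEH our guarantee cannot be improved by more than a constant factor. This settles the computational side of the question of Kleindessner et al. (2019) for guarantees of this type and fixed $k$ and $h$. We compare with the best fair clustering. How much that clustering exceeds the unconstrained optimum is a property of the data.

The exponent of our running time is large, and we do not propose Algorithm 3 for practical use. Algorithm 2 alone is polynomial in $n$, $k$ and $h$, and it returns the exact table from any point of $\mathcal P$. It would be interesting to know for which graphs the first maximizer of $\Pi$ is already diffuse.

## References

Abbasi-Zadeh, S., Bansal, N., Guruganesh, G., Nikolov, A., Schwartz, R., and Singh, M. Sticky Brownian rounding and its applications to constraint satisfaction problems. *SODA*, 2020.

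Alon, N. Eigenvalues and expanders. *Combinatorica*, 6, 1986.

Alon, N. and Milman, V. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B*, 38, 1985.

Bansal, N. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.

Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

Bobkov, S. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 25, 1997.

Chierichetti, F., Kumar, R., Lattanzi, S., and Vassilvitskii, S. Fair clustering through fairlets. *NIPS*, 2017.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3, 1975.

Dinitz, M., Srinivasan, A., Tsepenekas, L., and Vullikanti, A. Fair disaster containment via graph-cut problems. *AISTATS*, 2022.

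Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 176, 2020.

Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42, 1995.

Gupta, S. and Dukkipati, A. Consistency of constrained spectral clustering under graph induced fair planted partitions. *NeurIPS*, 2022.

Guruswami, V. and Sinop, A. K. Faster SDP hierarchy solvers for local rounding algorithms. *FOCS*, 2012.

Guruswami, V., Makarychev, Y., Raghavendra, P., Steurer, D., and Zhou, Y. Finding almost-perfect graph bisections. *ICS*, 2011.

Inamdar, T., Lokshtanov, D., Saurabh, S., and Surianarayanan, V. Parameterized complexity of fair bisection: FPT-approximation meets unbreakability. arXiv:2308.10657, 2023.

Kleindessner, M., Samadi, S., Awasthi, P., and Morgenstern, J. Guarantees for spectral clustering with fairness constraints. *ICML*, 2019.

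Li, J., Wang, Y., and Merchant, A. Spectral normalized-cut graph partitioning with fairness constraints. arXiv:2307.12065, 2023.

Louis, A. and Makarychev, K. Approximation algorithm for sparsest $k$-partitioning. *SODA*, 2014.

Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *FOCS*, 2012.

Makarychev, Y., Pittu, M. R., and Vakilian, A. Max-Cut with multiple cardinality constraints. arXiv:2507.12607, 2025.

Räcke, H. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

Raghavendra, P. and Steurer, D. Graph expansion and the unique games conjecture. *STOC*, 2010.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Raghavendra, P., Steurer, D., and Tetali, P. Approximations for the isoperimetric and spectral profile of graphs and related parameters. *STOC*, 2010.

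Raghavendra, P., Steurer, D., and Tulsiani, M. Reductions between expansion problems. *CCC*, 2012. arXiv:1011.2586.

Wang, J., Lu, D., Davidson, I., and Bai, Z. Scalable spectral clustering with group fairness constraints. *AISTATS*, 2023.

Yi, Y., Shan, L., Wang, S., Paré, P. E., and Johansson, K. H. Dynamic curing and network design in SIS epidemic processes. arXiv:2211.06028, 2022.

# Appendix

## A. Proof of Theorem 1

The proof has four parts. Part 1 bounds the length of the search. Part 2 shows that the walk becomes nearly integral, and Part 3 shows that it cuts few edges. Part 4 combines these facts with the tree algorithm.

We will use that, for $z\in[0,1]$ and $\lambda\ge0$,
$$
H(z)\le2\lambda\,v(z)+e^{-\lambda}. \tag{10}
$$
Indeed, by symmetry we may assume $z\le1/2$, so that $z\le2v(z)$. Gibbs' inequality then gives $H(z)\le\lambda z+\ln(1+e^{-\lambda})$.

### Part 1: The search is short

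In the next two lemmas, $(x,X)$ maximizes $\Pi$ over a pending set $\mathcal K$, and $(l,A)$ is a violating pair.

**Lemma 2.** *We have $v(p)\ge\tau$ and $\mathrm{Var}\ge\gamma^4v(p)$.*

*Proof.* The first claim holds because $v$ is concave and all vertices of $A$ are live.

Let $j$ be the vertex that defines $A$, and suppose that the sign is $+$. For $i\in A$, put $\alpha=x_i(1-x_j)$ and $\beta=x_j(1-x_i)$. Then $\alpha\beta=\sigma_i^2\sigma_j^2>0$. By the definition of $A$ and by (3),
$$\gamma\sqrt{\alpha\beta}\le\Sigma_{ij}\le\min\{\alpha,\beta\}.$$
Hence $\Sigma_{ij}^2\ge\gamma^2\alpha\beta\ge\gamma^2\Sigma_{ij}\max\{\alpha,\beta\}$, that is, $\Sigma_{ij}\ge\gamma^2\max\{\alpha,\beta\}$. Averaging over $i$ and using the Cauchy–Schwarz inequality for $\Sigma$, we obtain
$$\sqrt{\mathrm{Var}}\;\sigma_j\ge\sum_i\pi_i\Sigma_{ij}\ge\gamma^2\max\{p(1-x_j),\,x_j(1-p)\}\ge\gamma^2\sqrt{v(p)}\;\sigma_j .$$

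If the sign is $-$, then (3) gives $-\Sigma_{ij}\le\min\{x_ix_j,(1-x_i)(1-x_j)\}$. The same argument applies with $-\Sigma_{ij}$ and $1-x_j$ in place of $\Sigma_{ij}$ and $x_j$. ∎

The next lemma is a Pythagorean inequality of the kind known for entropy projections (Csiszár, 1975).

**Lemma 3.** *Let primes refer to any point of $\mathcal K$, and let $\mu$ be the smallest eigenvalue of $(M^l)^{-1/2}M'^l(M^l)^{-1/2}$. Then*
$$
\Pi-\Pi'\ge\mathrm{kl}(p'\|p)+(\mu-1-\ln\mu). \tag{11}
$$

*Proof.* For $\lambda\in[0,1]$, let $f(\lambda)$ be the expression (6) evaluated at the vectors $(1-\lambda)x+\lambda x'$ and the matrices $(1-\lambda)M+\lambda M'$. The corresponding convex combination of the two points lies in $\mathcal K$. Its covariance matrices dominate $(1-\lambda)\Sigma+\lambda\Sigma'$, so its potential is at least $f(\lambda)$. Therefore $f(\lambda)\le f(0)$, and the right derivative satisfies $f'(0)\le0$. In particular, $x'$ agrees with $x$ wherever $x$ is $0$ or $1$, since otherwise $f'(0)=+\infty$.

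It follows that
$$\Pi-\Pi'\ge f(0)+f'(0)-f(1)=\sum_{l'}\Big[\frac t{m_{l'}}\sum_i\omega_i\,\mathrm{kl}(x'^{l'}_i\|x^{l'}_i)+\sum_\nu(\nu-1-\ln\nu)\Big],$$
where $\nu$ ranges over the eigenvalues of $(M^{l'})^{-1/2}M'^{l'}(M^{l'})^{-1/2}$. All terms are nonnegative. We keep only those with $l'=l$ and with $i\in A$ or $\nu=\mu$. The claim follows from $t\,\omega(A)\ge m_l$ and the joint convexity of $\mathrm{kl}$. ∎

**Lemma 4.** *Algorithm 1 makes at most $4\tau^{-2}\exp(45kt\Lambda/\eta^3)$ splits. If a compatible clustering exists, it returns a diffuse point.*

*Proof.* By (4) we have $\sum_i\omega_iv(x^l_i)\le2m_l$. Hence $\ln\det M^l\le\mathrm{Tr}(M^l-I_n)\le2t$. By (10) with $\lambda=\Lambda$, the entropy term of each cluster is at most $t(4\Lambda+1)$. Thus $0\le\Pi\le9kt\Lambda$ on $\mathcal P$.

Consider a split. The conditions (7) and Lemmas 2 and 3 are invariant under replacing $p,p'$ by $1-p,1-p'$, so we may assume $p\le1/2$. Lemma 2 then gives $p\ge\tau$ and $\mathrm{Var}\ge8\eta p$.

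*The first two subsets.* Here $|p'-p|\ge\eta$, and we claim that $\Pi-\Pi'\ge\eta^3\ln(1/p)$. If $p\ge(\eta/e)^2$, then $\ln(1/p)\le2/\eta$, and Pinsker's inequality $\mathrm{kl}(p'\|p)\ge2\eta^2$ suffices. Otherwise $p<\eta$, so $p'\ge\eta$, and
$$\mathrm{kl}(p'\|p)\ge p'\ln\frac{p'}{ep}\ge\eta\ln\frac\eta{ep}\ge\frac\eta2\ln\frac1p .$$

*The third subset.* We claim that $\Pi-\Pi'\ge2\eta^2p^2$. If $p'\ge2p$, this follows from Pinsker's inequality. Otherwise, since $\mathrm{Var}'\ge0$ forces $p'\in[p_-,p_+]$, we have
$$\mathrm{Var}'\le2p\cdot2\eta\le\mathrm{Var}/2 .$$
At the unit vector $\Omega^{1/2}\mathbf 1_A/\sqrt{\omega(A)}$, the quadratic forms of $M^l$ and $M'^l$ equal $1+\alpha\mathrm{Var}$ and $1+\alpha\mathrm{Var}'$, where $\alpha=t\,\omega(A)/m_l\ge1$. As $\mathrm{Var}\le1$, we get
$$\mu\le\frac{1+\alpha\mathrm{Var}/2}{1+\alpha\mathrm{Var}}\le1-\frac{\mathrm{Var}}4\le1-2\eta p .$$
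The claim follows from (11) and $\mu-1-\ln\mu\ge(1-\mu)^2/2$.

Now give each nonempty pending set the *size* $\exp(5\eta^{-3}\max_{\mathcal K}\Pi)\ge1$, and give empty sets size zero. The sizes of the three subsets add up to at most
$$2p^5+e^{-p^2}\le\frac{p^2}4+1-\frac{p^2}2\le1-\frac{\tau^2}4$$
times the size of $\mathcal K$. Each split therefore lowers the total size by at least $\tau^2/4$. The initial size is at most $\exp(45kt\Lambda/\eta^3)$, which proves the bound.

A compatible clustering always lies in some pending set. If one exists, the algorithm can therefore stop only by returning a diffuse point. ∎

### Part 2: The walk becomes nearly integral

Fix a phase $l$ and omit the superscript. The vector $r$ is determined by the earlier phases and does not change in this one. Conditionally on the past, each step satisfies
$$
\mathbb E\,a_i=0,\qquad\mathbb E\,a_i^2=\frac{\|Pu_i\|^2}{4n},\qquad\mathbb E(a_i-a_j)^2\le\frac{\|u_i-u_j\|^2}{4n}. \tag{12}
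$$
If $b_i'$ is the value after the step, then
$$
v(b_i')=\big(1+a_i(1-2b_i)\big)v(b_i)-a_i^2\,v(b_i)^2. \tag{13}
$$
So $b_i$ is a martingale and $v(b_i)$ is a supermartingale. The martingale property in the earlier phases gives $\mathbb E\,r_i=\bar r_i$.

At any time of the phase, define
$$Q_i=\mathbb E[r_i\,v(b_i)],\qquad Q=\sum_i\omega_iQ_i,$$
where the expectation is over all randomness. These numbers do not increase with time, and hence
$$
Q_i\le\bar r_i\,v(q_i)=x_i(1-q_i)\le\sigma_i^2. \tag{14}
$$

**Lemma 5.** *After $g$ stages of phase $l$ we have $Q\le2^{1-g}m_l$. In particular, $Q\le\delta m_l$ at the end of the phase.*

*Proof.* We first show that the projection does not slow the walk down much. Let $\nu_i=\omega_ir_iv(b_i)\le\omega_i$. Let $\bar\nu=\sum\nu_i$ and $B=\sum\nu_iu_iu_i^T$, where both sums run over the live vertices. Since the point is diffuse,
$$\|B\|_F^2=\sum_{i,j\text{ live}}\nu_i\nu_j\langle u_i,u_j\rangle^2\le\bar\nu\,(\gamma^2\bar\nu+2m_l/t).$$
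The projection $I_n-P$ has rank at most $\kappa$, and $\kappa\gamma^2=1/4$. Therefore
$$\sum_{i\text{ live}}\nu_i\|(I_n-P)u_i\|^2=\mathrm{Tr}\big((I_n-P)B\big)\le\sqrt\kappa\,\|B\|_F\le\frac{\bar\nu}2+\frac{2\kappa m_l}t=\frac{\bar\nu}2+\frac{\delta m_l}8 .$$
By (14) we have $\mathbb E\,\bar\nu\ge Q-\tau\,\omega(V)\ge Q-\delta m_l/4$. Whenever $Q\ge\delta m_l$, this yields
$$
\mathbb E\sum_i\nu_i\|Pu_i\|^2\ge\frac Q2-\frac{\delta m_l}4\ge\frac Q4. \tag{15}
$$

Next, $H''=-1/v$ and $1/v$ is convex. For $z\in(0,1)$ this implies
$$\tfrac12\big(H(z+w)+H(z-w)\big)\le H(z)-\frac{w^2}{2v(z)}.$$
The distribution of $a$ is symmetric. By (12) and (15), each step taken while $Q\ge\delta m_l$ thus lowers $\mathcal H=\mathbb E\sum_i\omega_ir_iH(b_i)$ by at least $Q/(32n)$.

We now use induction on $g$. The case $g=0$ follows from (14) and (4). Suppose that $Q\le Q^*:=2^{1-g}m_l$ at the start of stage $g$. At that time, (10) with $\lambda=\Lambda+g\ge1/2$ gives
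$$\mathcal H\le2(\Lambda+g)Q^*+e^{-g}m_1\le3(\Lambda+g)Q^*.$$
If $Q>Q^*/2$ at the end of the stage, then $Q>Q^*/2\ge\delta m_l$ throughout the stage. In that case $\mathcal H$ drops by at least
$$200n(\Lambda+g)\cdot\frac{Q^*}{64n}>3(\Lambda+g)Q^*,$$
which contradicts $\mathcal H\ge0$. ∎

### Part 3: The walk cuts few edges

**Lemma 6.** *Fix a phase and two vertices $i,j$, and let $\theta=\|u_i-u_j\|$. If $4nT$ steps lead from $b$ to $b^{\mathrm{end}}$, then, conditionally on the past,*
$$\mathbb E\,|b^{\mathrm{end}}_i-b^{\mathrm{end}}_j|\le|b_i-b_j|+2\theta\sqrt T\,\big(v(b_i)+v(b_j)\big).$$

*Proof.* It suffices to prove the bound with $\theta\sqrt T$ replaced by an arbitrary $\alpha>\theta\sqrt T$. A $[0,1]$-valued random variable with mean $z$ has mean absolute deviation at most $2v(z)$. This settles the case $\alpha\ge1$, so let $\alpha<1$.

At any time of the walk, write
$$\Delta=b_i-b_j,\qquad v_i=v(b_i),\qquad v_j=v(b_j),\qquad z=(\Delta,\alpha v_j),\qquad\Psi=\|z\|.$$
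Consider one step, and mark the new values by primes. If $\Psi=0$, then $b_i=b_j\in\{0,1\}$ and neither coordinate moves. So assume $\Psi>0$, and put $\lambda=1+a_j(1-b_i-b_j)\ge1/2$. From $v_i-v_j=\Delta(1-b_i-b_j)$ and (13) we obtain
$$\Delta'=\lambda\Delta+(a_i-a_j)v_i,\qquad0\le v_j'\le\lambda v_j+a_j\Delta v_j .$$
With $w=\big((a_i-a_j)v_i,\ \alpha a_j\Delta v_j\big)$, it follows that
$$\Psi'\le\|\lambda z+w\|\le\lambda\Psi+\frac{\langle z,w\rangle}\Psi+\frac{\|w\|^2}{2\lambda\Psi}.$$
We have $\mathbb E\lambda=1$, $\mathbb Ew=0$ and $2\lambda\ge1$. Moreover, $v_i\le v_j+|\Delta|\le2\Psi/\alpha$ and $\Delta^2\le\Psi$. Using (12) and (13), we get
$$\mathbb E\Psi'-\Psi\le\frac{2v_i}\alpha\,\mathbb E(a_i-a_j)^2+\alpha^2\,\mathbb E[a_j^2v_j^2]\le\frac{\theta^2v_i}{2n\alpha}+\alpha^2(v_j-\mathbb Ev_j').$$

Now take expectations and sum over the $4nT$ steps, with $v_i$, $v_j$ and $\Delta$ denoting the initial values. Since $v(b_i)$ is a supermartingale, the first terms add up to at most $2T\theta^2v_i/\alpha\le2\alpha v_i$. The second terms telescope to at most $\alpha^2v_j\le\alpha v_j$. Initially $\Psi\le|\Delta|+\alpha v_j$, and at the end $\Psi\ge|b^{\mathrm{end}}_i-b^{\mathrm{end}}_j|$. The claim follows. ∎

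**Lemma 7.** *At the end of the walk, the fractional cut*
$$\mathrm{TV}=\sum_l\frac1{m_l}\sum_{i<j}W_{ij}|y^l_i-y^l_j|$$
*satisfies $\mathbb E\,\mathrm{TV}\le\mathrm{const}\cdot\sqrt{k\Lambda\varphi}$.*

*Proof.* Draw independent uniform thresholds $\zeta_1,\dots,\zeta_k\in[0,1]$, and give vertex $i$ the first label $l$ with $\zeta_l\le b^l_i$. Then $i$ gets label $l$ with probability $y^l_i$. The probability that $i$ and $j$ get different labels, the smaller of which is $l$, is at most $\min\{r^l_i,r^l_j\}\,|b^l_i-b^l_j|$. Since the $m_l$ are sorted,
$$\sum_l\frac{|y^l_i-y^l_j|}{m_l}\le\sum_l\frac2{m_l}\min\{r^l_i,r^l_j\}\,|b^l_i-b^l_j| .$$
We apply Lemma 6 to every stage, and we use $\mathbb E\min\{r_i,r_j\}\le\min\{\bar r_i,\bar r_j\}$. This gives $\mathbb E\,\mathrm{TV}\le2S_1+4S_2$, where
$$S_1=\sum_{i<j}W_{ij}\sum_l\frac{\min\{\bar r^l_i,\bar r^l_j\}\,|q^l_i-q^l_j|}{m_l},\qquad
S_2=\sum_{l,g}\frac{\sqrt{T_g}}{m_l}\sum_{i<j}W_{ij}\|u^l_i-u^l_j\|\,(Q_i^{l,g}+Q_j^{l,g}).$$
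Here $Q_i^{l,g}$ is the value of $Q_i$ at the start of stage $g$ of phase $l$. We bound the two sums separately.

*Upper bound on $S_2$.* Let $\varphi_l=m_l^{-1}\sum_{i<j}W_{ij}D^l_{ij}$, so that $\sum_l\varphi_l\le\varphi$. By the Cauchy–Schwarz inequality, (14) and Lemmas 1 and 5, the inner sum is at most
$$\Big(\sum_{i<j}W_{ij}\|u_i-u_j\|^2(\sigma_i^2+\sigma_j^2)\Big)^{1/2}\Big(\sum_i\omega_iQ_i^{l,g}\Big)^{1/2}\le\sqrt{8m_l\varphi_l}\,\sqrt{2^{1-g}m_l}.$$
Therefore
$$S_2\le4\sum_l\sqrt{\varphi_l}\;\sum_{g\ge0}2^{-g/2}\sqrt{T_g}\le\mathrm{const}\cdot\sqrt{k\Lambda\varphi}.$$

*Upper bound on $S_1$.* Let $\bar D_{ij}=\sum_lD^l_{ij}/m_l$, so that $\sum_{i<j}W_{ij}\bar D_{ij}\le\varphi$. By Lemma 1,
$$|\bar r^l_i-\bar r^l_j|\le\sum_{l'<l}D^{l'}_{ij}\le m_l\bar D_{ij}.$$
Fix $l$ and suppose that $\bar r_i\ge\bar r_j$. Then
$$\bar r_j|q_i-q_j|\le|x_i-x_j|+q_i(\bar r_i-\bar r_j)\le D_{ij}+q_i\sqrt{\bar r_i}\,\sqrt{m_l\bar D_{ij}}.$$
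With $Z_i=\sum_lq^l_i\sqrt{\bar r^l_i/m_l}$, we conclude that
$$S_1\le\varphi+\sum_{i<j}W_{ij}\sqrt{\bar D_{ij}}\,(Z_i+Z_j)\le\varphi+\Big(2\varphi\sum_i\omega_iZ_i^2\Big)^{1/2}.$$

To bound $Z_i$, put $\bar r^{k+1}_i=0$ and note that $q^l_i\sqrt{\bar r^l_i}\le2\big(\sqrt{\bar r^l_i}-\sqrt{\bar r^{l+1}_i}\big)$. For every $l'\in[k]$ this gives
$$\sum_{l\le l'}q^l_i\sqrt{\bar r^l_i}\le2\Big(1-\sqrt{\bar r^{l'+1}_i}\Big)\le2\sum_{l\le l'}x^l_i .$$
The sequence $m_l^{-1/2}$ is nonincreasing, so summation by parts yields $Z_i\le2\sum_lx^l_i/\sqrt{m_l}$. By Jensen's inequality, $Z_i^2\le4\sum_lx^l_i/m_l$. Now (4) gives $\sum_i\omega_iZ_i^2\le8k$. Since $\varphi\le4k$, we obtain $S_1\le\varphi+4\sqrt{k\varphi}\le6\sqrt{k\varphi}$. ∎

### Part 4: Proving Theorem 1

**Lemma 8.** *Given a diffuse point, with probability at least $1/2$ Algorithm 2 returns a clustering $C$ with table $N$, with $m_l/2\le\omega(C_l)\le3m_l$ for all $l$, and with*
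$$\Phi(C)\le\mathrm{const}\cdot\sqrt{k\Lambda\varphi}+\varepsilon .$$

*Proof.* For $r,b\in[0,1]$ we have $v(rb)=r\,v(b)+b^2v(r)\le r\,v(b)+v(r)$, and the same bound holds for $v(r(1-b))$. By (8) and induction, $v(y^l_i)\le\sum_{l'\le l}r^{l'}_iv(b^{l'}_i)$. Lemma 5 and the ordering of the $m_l$ therefore give
$$\mathbb E\sum_l\frac1{m_l}\sum_i\omega_i\,v(y^l_i)\le k^2\delta .$$

The final $y$ lies in the transportation polytope defined by $y\ge0$, $\sum_ly^l_i=1$ and $\sum_{i\in V_s}y^l_i=N_{ls}$. This polytope is integral, so $y$ is the mean of a random partition with table $N$. For that partition, $\mathbb E\,|\mathbb 1[i\in C_l]-y^l_i|=2v(y^l_i)$. Hence the minimizer $C$ of $\mathrm{Err}$ satisfies $\mathbb E\,\mathrm{Err}(C)\le2k^2\delta\le\varepsilon/8$.

By Markov's inequality, with probability at least $1/2$ we have both $\mathrm{Err}(C)\le\varepsilon/2$ and $\mathrm{TV}\le4\,\mathbb E\,\mathrm{TV}$. The walk preserves $\sum_i\omega_iy^l_i\in[m_l,2m_l]$, and $\omega(C_l)$ differs from this number by at most $m_l\,\mathrm{Err}(C)\le m_l/2$. Finally, $d_i\le\omega_i$ and the triangle inequality give
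$$\Phi(C)\le2\sum_l\frac{\mathrm{Cut}(C_l)}{m_l}\le2\big(\mathrm{TV}+\mathrm{Err}(C)\big).$$
The claim follows from Lemma 7. ∎

We use the following theorem of Räcke (2008). In polynomial time one can compute a distribution over polynomially many edge-weighted trees $\mathcal T$ with leaf set $V$ such that, for all $S\subseteq V$,
$$\mathrm{Cut}(S)\le\mathrm{Cut}_{\mathcal T}(S)\ \text{ for every }\mathcal T,\qquad\mathbb E\,\mathrm{Cut}_{\mathcal T}(S)\le\mathrm{const}\cdot\ln n\cdot\mathrm{Cut}(S).$$
Here $\mathrm{Cut}_{\mathcal T}(S)$ is the least weight of a set of tree edges that separates $S$ from $V\setminus S$.

**Lemma 9.** *Suppose that $C^*$ has table $N$ and satisfies $m_l\le\omega(C^*_l)\le2m_l$ for all $l$. In time $n^{O(kh)}$ one can find a clustering $C$ with table $N$, with $m_l/2\le\omega(C_l)\le3m_l$ for all $l$, and with $\Phi(C)\le\mathrm{const}\cdot\ln n\cdot\Phi(C^*)$.*

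*Proof.* Let $\hat\omega^l_i=\lfloor2n\omega_i/m_l\rfloor$. Call $C$ *admissible* if it has table $N$ and $\sum_{i\in C_l}\hat\omega^l_i\in[n,4n]$ for all $l$. Then $C^*$ is admissible, and every admissible $C$ has $m_l/2\le\omega(C_l)\le3m_l$.

For each tree we minimize $\sum_l\mathrm{Cut}_{\mathcal T}(C_l)/m_l$ over the admissible clusterings. This amounts to labeling the tree nodes by subsets of $[k]$, with singletons at the leaves. A tree edge pays its weight times $\sum_l1/m_l$, where $l$ ranges over the symmetric difference of the labels of its ends. A dynamic program solves this problem by merging children one at a time. Its state consists of the label of the current node, the partial table and the $k$ partial sums of rounded weights, so there are $n^{O(kh)}$ states.

By Räcke's theorem, the best clustering over all trees satisfies
$$\Phi(C)\le2\sum_l\frac{\mathrm{Cut}(C_l)}{m_l}\le\mathrm{const}\cdot\ln n\sum_l\frac{\mathrm{Cut}(C^*_l)}{m_l}\le\mathrm{const}\cdot\ln n\cdot\Phi(C^*).\qquad∎$$

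*Proof of Theorem 1.* Write $\Phi^*=\Phi(C^*)$ and $\rho=\rho(C^*)$. If $i$ is the heaviest vertex of $C^*_l$, then $\omega_i\le\omega(C^*_l)\le n\omega_i$. After renumbering the clusters, Algorithm 3 therefore tries the table of $C^*$ together with numbers $m_l$ such that $m_l\le\omega(C^*_l)\le2m_l$. For this choice, $\Lambda\le\ln(2/\rho)\le2\ln(1/\rho)$.

The weight bounds of Lemmas 8 and 9 imply those of the theorem. It remains to show $\Phi(C)\le\mathrm{const}\cdot\sqrt{k\Lambda\Phi^*}$. We distinguish three cases.

1. *$\Phi^*\le\Lambda/\ln^2n$.* Lemma 9 suffices, because $\Phi^*\ln n\le\sqrt{\Lambda\Phi^*}$.

2. *$\Lambda\ge\ln n$.* Every clustering has $\Phi(C)\le k$. The clustering of Lemma 9 thus satisfies $\Phi(C)\le\sqrt{k\,\Phi(C)}\le\mathrm{const}\cdot\sqrt{k\Lambda\Phi^*}$.

3. *Neither holds.* Then $\varepsilon=\Lambda/\ln n\le\min\{1,\sqrt{\Lambda\Phi^*}\}$ and $\Phi^*\ge n^{-2}$. The algorithm tries some $\varphi\in[2\Phi^*,4\Phi^*]$, and $C^*$ is compatible for this $\varphi$. By Lemma 4 a diffuse point is found. With probability at least $1-2^{-n}$, one of the $n$ runs of Algorithm 2 satisfies the conclusion of Lemma 8. ∎

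## B. Computational Complexity of the Algorithms

By (5), we have $\eta^{-3}=O(\kappa^6)$, $t=O(\kappa k^2/\varepsilon)$ and $1/\tau=O(k^2e^\Lambda/\varepsilon)$. By Lemma 4, Algorithm 1 solves $\exp(O(\kappa^7k^3\Lambda/\varepsilon))$ convex programs, whether or not a compatible clustering exists. For $\varepsilon=\Lambda/\ln n$ this number is $n^{\mathrm{poly}(k,h)}$. Algorithm 2 then takes polynomially many steps, and Algorithm 3 makes $n^{O(kh)}$ guesses.

As is customary, we have described the algorithms with exact real arithmetic. Precision $\zeta=2^{-B}$ suffices, for a number of bits $B$ that is polynomial in the input length, $k$ and $h$. To see this, loosen (7) and the last three constraints of (4) by $\zeta$. A pending set that contains a compatible clustering then contains a ball of exponentially small radius in its affine hull, as one sees by mixing the clustering with a uniformly random assignment. The ellipsoid method thus either finds a point whose potential is within $\zeta$ of the maximum, or shows that the set can be discarded.

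In the proof of Lemma 3, replace $f'(0)$ by the difference quotient at $\lambda=\sqrt\zeta$, which is at most $\sqrt\zeta$. All terms remain nonnegative by concavity. The terms that we keep involve only live vertices and $\ln\det M^l$, so their second derivatives near $\lambda=0$ are polynomial in $n$, $t$ and $1/\tau$. Hence (11) holds up to an error that is negligible in Lemma 4. Similarly, the walk with rounded arithmetic ends at negligible distance from the transportation polytope. The last step is an integer flow problem, so the table of the output is exact.

## C. Proof of Theorem 2

Let $\Gamma$ be a weighted graph, given as a symmetric probability distribution on ordered pairs of vertices, with marginal $\mu$. The expansion of a set $S$ is $\Gamma(S,S^c)/\mu(S)$. We use Theorem 3.5 of Raghavendra, Steurer & Tulsiani (2012). It implies that under SSEH, for all $q\in\mathbb N$ and $\varepsilon,\zeta>0$, the following cases are NP-hard to distinguish.

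- **Yes:** some set $S_0$ with $\mu(S_0)=1/q$ has expansion at most $\varepsilon+o(\varepsilon)$.
- **No:** every set $S$ has expansion at least $\Pr[Y<T\mid X\ge T]-\zeta/\mu(S)$. Here $X$ and $Y$ are standard Gaussians with correlation $1-\varepsilon/2$, and $T$ is defined by $\Pr[X\ge T]=\mu(S)$.

We take $\varepsilon$ so small that $\varepsilon+o(\varepsilon)\le2\varepsilon$ and $\varepsilon\ln q\le1$.

Suppose that $\mu(S)\in[1/(8q),8/q]$. For large $q$ we then have $T\ge\sqrt{\ln q}$. Write $Y=(1-\varepsilon/2)X+\sqrt{\varepsilon-\varepsilon^2/4}\,Z$ with an independent standard Gaussian $Z$. If $T\le X\le T+\sqrt\varepsilon/2$ and $Z\le-1$, then $Y<T$. Hence
$$\Pr[Y<T\mid X\ge T]\ge\Pr[Z\le-1]\,\big(1-e^{-T\sqrt\varepsilon/2}\big).$$
For small enough $\zeta$, in the No case we therefore have
$$
\Gamma(S,S^c)\ge\mathrm{const}\cdot\sqrt{\varepsilon\ln q}\;\mu(S)\quad\text{whenever }\mu(S)\in\Big[\frac1{8q},\frac8q\Big]. \tag{16}
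$$

**The construction** Let $\Gamma$ have $n_\Gamma$ vertices. Represent each vertex $u$ by a subinterval of $[0,1]$ of length $\mu(u)$, so that these intervals partition $[0,1]$. Also divide $[0,1]$ into $n_0$ cells of equal length, where $n_0$ is a sufficiently large constant multiple of $q\lceil n_\Gamma/\varepsilon\rceil$.

The cells form the group $V_1$. Draw $(u,u')$ from $\Gamma$, and then draw independent uniform points from the intervals of $u$ and $u'$. Let $W_{ij}$ be $n_0$ times the probability that these points fall into the cells $i$ and $j$.

The group $V_2$ consists of two cliques $J$ and $J'$ with $|J|=n_0/q$ and $|J'|=n_0-|J|$. Their edges, including loops, have weights $1/|J|$ and $1/|J'|$, respectively. There are no other edges. All degrees equal one.

**Yes case** There is a set $R$ of exactly $n_0/q$ cells whose union differs from the intervals of $S_0$ by a set of measure $O(n_\Gamma/n_0)$. Thus
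$$\mathrm{Cut}(R)\le2\varepsilon n_0/q+O(n_\Gamma)\le3\varepsilon n_0/q .$$
The cluster $R\cup J$ and its complement form an exactly fair clustering with $\rho=1/q$ and $\Phi\le3\varepsilon$.

**No case** Let $S$ be the smaller cluster of a clustering $C$ with balance at least $1/2$. Put $R=S\cap V_1$ and $B=S\cap V_2$. Both $|R|$ and $|B|$ lie between $|S|/3$ and $2|S|/3$. We may assume $\mathrm{Cut}(S)<|S|/30$, since otherwise we are done.

The cliques determine the size of $S$ up to a constant factor. For $q\ge6$ we have $|B|\le2n_0/3\le4|J'|/5$, so
$$|B\cap J'|/5\le\mathrm{Cut}(S)<|B|/10 .$$
Hence $|B\cap J|>|B|/2$. Moreover $|B\cap J|>|J|/2$, since otherwise $\mathrm{Cut}(S)\ge|B\cap J|/2>|B|/4$. So $|B|\in[|J|/2,2|J|]$, and $\alpha:=|R|/n_0$ lies in $[1/(4q),4/q]$.

Let $f(u)$ be the fraction of the interval of $u$ that is covered by $R$. Then $\sum_u\mu(u)f(u)=\alpha$ and
$$\beta:=\frac{\mathrm{Cut}(R)}{n_0}=\sum_{u,u'}\Gamma(u,u')f(u)\big(1-f(u')\big)<\frac\alpha{10}.$$
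The set $S'=\{u:f(u)\ge1/2\}$ satisfies $\Gamma(S',S'^c)\le4\beta$ and $\mu(S')\le2\alpha$. Splitting the pairs $(u,u')$ according to whether $u'\in S'$, we get
$$\sum_{u\notin S'}\mu(u)f(u)\le2\beta+\tfrac12\Gamma(S',S'^c)\le4\beta\le\frac\alpha2 .$$
Hence $\mu(S')\ge\alpha/2$, and (16) applies to $S'$. We conclude that
$$\Phi(C)\ge\frac{\mathrm{Cut}(S)}{|S|}\ge\frac\beta{3\alpha}\ge\frac{\Gamma(S',S'^c)}{24\,\mu(S')}\ge\mathrm{const}\cdot\sqrt{\varepsilon\ln q}.\qquad∎$$

## D. Why a Single Constrained Eigenproblem is not Enough

Take four disjoint cliques $R_1,R_2,B_1,B_2$ of equal size, with groups $V_1=R_1\cup R_2$ and $V_2=B_1\cup B_2$, and add one edge between $B_1$ and $B_2$. The clustering into $R_1\cup B_1$ and $R_2\cup B_2$ is exactly fair and cuts only this edge.

The vectors in the nullspace of $L$ that satisfy the linear fairness constraint of Kleindessner et al. (2019) are spanned by $\mathbf 1_n$ and $\mathbf 1_{R_1}-\mathbf 1_{R_2}$. For $k=2$, fair SC therefore maps the graph to three collinear points, with $V_2$ midway between $R_1$ and $R_2$. An optimal 2-means step then separates $R_1$ or $R_2$ from the rest of the graph, which produces a cluster of balance zero.
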